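\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\EE{\mathbf{E}}
\def\PP{\mathbf{P}}
\def\one{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Global Optimality of Threshold Policies in Global Games with Poisson Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Global Games in which finitely many identical agents make binary decisions from Poisson observations of a common state. Vasconcelos and Touri showed that a threshold equilibrium exists for a Gamma prior, a linear benefit and a power-law cost, under a condition on the gain. We prove that, for any prior, any strictly increasing benefit and any nonnegative, nonconstant monotone cost, the expected potential has a maximizer over all policy profiles, and that in every maximizer all agents use the same threshold, possibly a degenerate one. This holds even though the game can have strict equilibria that are not of threshold type. The proof rests on a rearrangement inequality for supermodular objectives under monotone beliefs. For the Gamma model with shape at least one, linear benefit and power-law cost, we replace the gain condition by a necessary and sufficient one. For cost exponents at least one, we also determine exactly when the mean-field potential is unimodal. With linear cost and integer shape, it is unimodal for all values of the other parameters if and only if the shape is one or two.
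\end{abstract}

\section{Introduction}

Cells that count signaling molecules and robots that count photons face the same problem: each must decide alone, from a small random integer, whether to join a costly collective task. A natural rule is to compare the count with a threshold. One justification for this rule is that no agent gains by deviating when the others follow it. Coordination games have many equilibria, however, so this leaves open whether some more intricate profile of rules performs better.

In this paper, we answer that question for Global Games with Poisson observations. These games have a potential, whose maximizers are equilibria. Potential maximizers are of particular interest because, in finite games, they are the outcomes selected by log-linear learning \cite{MS,Marden}. We show that maximizing the potential over all profiles, including asymmetric, randomized and non-monotone ones, always produces a single threshold shared by all agents.

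\subsection{Global Games and Monotone Equilibria}

Global Games originate in \cite{CvD} and are surveyed in \cite{MorrisShin}. Poisson signals were studied in \cite{V21} for binary and improper uniform priors, and in \cite{Planner} from the viewpoint of a social planner who assigns the same threshold policy to everyone. The work closest to ours is that of Vasconcelos and Touri \cite{VT}. They take $N$ agents, a Gamma prior with integer shape $k$ and rate $\theta$, Poisson rate $\lambda$, benefit $g\xi/N$ when $\xi$ agents are active, and cost $x^p$. Their main result \cite[Theorem 1]{VT} is that, for $p>0$, a Bayesian Nash equilibrium (BNE) in threshold policies exists if
\begin{equation}\label{eq:old}
g>\underline g_N:=\frac{N\,\Gamma(k+p)}{(\lambda+\theta)^p\,\Gamma(k)}
\left[1+(N-1)\Big(\frac{\theta+\lambda}{\theta+2\lambda}\Big)^k\right]^{-1}.
\end{equation}
They then restrict the potential to threshold profiles. Since the resulting search space is exponential in $N$, they restrict it further to a common threshold and let $N\to\infty$. Their numerical experiments suggest that the limiting function is unimodal.

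The existence of some monotone equilibrium is well understood in much greater generality \cite{Athey,Reny}. In particular, Van Zandt and Vives \cite{VZV} show that the greatest and least equilibria of a supermodular Bayesian game with monotone beliefs are monotone. These results use the fact that monotone opponents admit a monotone best response. They do not describe the equilibria between the two extremes, and hence do not describe the potential maximizers. Non-monotone equilibria are known to occur in a related coordination game \cite{SB}, and we show that they occur in the model of \cite{VT} as well.

Our argument modifies the policies of all agents at once. It combines two classical tools: isotonic regression \cite{BBBB}, known in economics as ironing \cite{Myerson}, and the greedy description of the Lov\'asz extension of a supermodular function \cite{Shapley,Lovasz}. Bach \cite{Bach} studies submodular optimization with monotonicity imposed as a constraint, whereas here monotonicity is the conclusion. We are not aware of an earlier proof of the resulting inequality, or of the monotonicity of potential maximizers in this class of games.

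\subsection{Contributions}

\begin{enumerate}
\item \emph{Global optimality.} For any prior, any strictly increasing benefit and any nonnegative, nonconstant monotone cost, every maximizer of the potential is a common threshold profile, where the two constant policies count as thresholds (Theorem~\ref{thm:main}). Thus neither of the two restrictions made in \cite{VT} loses anything, for any finite $N$. The maximizers remain monotone on networks with supermodular benefits, unequal sensors and shared observations (Theorem~\ref{thm:network}).

\item \emph{The exact range of gains.} For the Gamma model with $k\ge1$, linear benefit and $p\neq0$, we give a necessary and sufficient condition for a threshold BNE with a finite nonnegative threshold (Theorem~\ref{thm:gain}). For $p>0$ and $N\to\infty$, the bound \eqref{eq:old} exceeds the critical gain by a factor that grows exponentially in $k$.

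\item \emph{The shape of the potential.} In the same model with $|p|\ge1$, the potential has at most two peaks along common thresholds, for every $N$. For $p\ge1$ we characterize the parameters for which the mean-field potential is unimodal (Theorem~\ref{thm:shape}). Unimodality fails for an interval of gains in one of the three numerical settings of \cite{VT}.
\end{enumerate}

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$, $s_+=\max\{s,0\}$ and $\Delta f(\tau)=f(\tau+1)-f(\tau)$, and we set $0\cdot\infty=0$. The sum of the entries of a vector $a$ is $|a|$, and $a_{-i}$ omits the $i$-th entry. For $F:\{0,1\}^N\to\R$, let $\partial_iF(a_{-i})=F(1,a_{-i})-F(0,a_{-i})$. The function $F$ is \emph{supermodular} if every $\partial_iF$ is nondecreasing. The Poisson law with mean $s$ is $\mathcal P(s)$. All functions are assumed measurable.

\subsection{Organization}

Section~\ref{sec:model} describes the model. Section~\ref{sec:iron} proves the rearrangement inequality, and Section~\ref{sec:main} derives the main theorem from it. Sections~\ref{sec:gain} and~\ref{sec:shape} treat the range of gains and the shape of the potential in the Gamma model. Section~\ref{sec:concl} concludes. Two lemmas are proved in the appendices.

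\section{System Model}\label{sec:model}

\subsection{The state, the signals and the utilities}

There are $N\ge2$ agents. The state $X$ has an arbitrary distribution on $(0,\infty)$. Given $X$, the signals $Y_1,\dots,Y_N$ are independent with law $\mathcal P(\lambda X)$, where $\lambda>0$. Agent $i$ observes $Y_i$, chooses whether to activate ($a_i=1$) or not ($a_i=0$), and receives
\begin{equation}\label{eq:utility}
u_i(a,x)=a_i\big(b(|a|)-c(x)\big).
\end{equation}

\begin{assumption}\label{as:main}
The benefit $b:[N]\to\R$ is strictly increasing. The cost $c:(0,\infty)\to[0,\infty)$ is monotone, and $c(X)$ is not almost surely constant.
\end{assumption}

\subsection{Activation policies and the potential}

A policy $\mu_i$ assigns to each signal $y$ a probability of activation $\mu_i(y)\in[0,1]$. The agents randomize independently, and $A=(A_1,\dots,A_N)$ denotes the resulting actions.

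\begin{definition}[Threshold policies]
For $\tau\in\{-1,0,1,\dots\}\cup\{\infty\}$, the \emph{low} threshold policy is $\one(y\le\tau)$ and the \emph{high} threshold policy is $\one(y>\tau)$. The threshold is \emph{proper} if $\tau\in\Z_{\ge0}$. The values $-1$ and $\infty$ give the constant policies.
\end{definition}

Let $F(a)=\sum_{\ell=1}^{|a|}b(\ell)$. Then $\partial_iF(a_{-i})=b(1+|a_{-i}|)$, so $F$ is supermodular. The benefit and cost estimates of agent $i$ are
\[
\hat b_i(y)=\EE[\partial_iF(A_{-i})\mid Y_i=y],\qquad
\hat c_i(y)=\EE[c(X)\mid Y_i=y]\in(0,\infty].
\]
Its expected utility is $\mathcal J_i(\mu)=\EE[\mu_i(Y_i)(\hat b_i-\hat c_i)(Y_i)]$. A profile is a BNE if each $\mu_i$ maximizes $\mathcal J_i(\cdot,\mu_{-i})$. Every signal has positive probability, so this is equivalent to
\begin{equation}\label{eq:BNE}
\mu_i(y)>0\ \Rightarrow\ \hat b_i(y)\ge\hat c_i(y),\qquad
\mu_i(y)<1\ \Rightarrow\ \hat b_i(y)\le\hat c_i(y)
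\end{equation}
for all $i$ and $y$. The \emph{potential} is
\begin{equation}\label{eq:Phi}
\Phi(\mu)=\EE[F(A)]-\sum_{i=1}^N\EE[\mu_i(Y_i)\hat c_i(Y_i)]\in[-\infty,\infty).
\end{equation}
When $\EE[c(X)]<\infty$, it agrees with the expected potential of \cite{VT} up to an additive constant. We have $\Phi(0)=0$ and
\begin{equation}\label{eq:exact}
\Phi(\mu)=\Phi(0,\mu_{-i})+\mathcal J_i(\mu).
\end{equation}
At a maximizer of $\Phi$ both terms on the right are finite, so every maximizer is a BNE.

\subsection{Networks and shared observations}

Much of the analysis applies to the following \emph{extended model}. Given $X$, there are independent counters $Z_m\sim\mathcal P(\lambda_mX)$, $m\in[M]$, with $\lambda_m>0$. Agent $i$ observes the vector $Y_i=(Z_m)_{m\in S_i}$, where the nonempty sets $S_i$ may overlap. Its utility is $a_i(\partial_iF(a_{-i})-c_i(x))$, where $F$ is any supermodular function with $F(0)=0$. For example, $F(a)=\sum_{i\le j}g_{ij}a_ia_j$ with $g_{ij}\ge0$ describes a weighted network. The costs $c_i$ satisfy the conditions on $c$ in Assumption~\ref{as:main}, and they are all monotone in the same direction. Equations \eqref{eq:BNE}--\eqref{eq:exact} remain valid, with $c_i$ in the definition of $\hat c_i$.

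In both models, $\preceq$ denotes the coordinatewise order on signals if the costs are nondecreasing, and its reverse if they are nonincreasing.

\subsection{The Gamma model}

In the \emph{Gamma model} of \cite{VT}, the utility is \eqref{eq:utility} with $b(\xi)=g\xi/N$ and $c(x)=x^p$, where $g>0$ and $p\ne0$. The state has a Gamma law with shape $k\ge1$ and rate $\theta>0$. We allow $k$ and $p$ to be real. Given $Y_i=y$, the state is Gamma with shape $y+k$ and rate $\lambda+\theta$. Therefore
\begin{equation}\label{eq:chat}
\hat c(y)=\frac{\Gamma(y+k+p)}{\Gamma(y+k)(\lambda+\theta)^p}
\end{equation}
if $y+k+p>0$, and $\hat c(y)=\infty$ otherwise. As $y\to\infty$, $\hat c(y)$ tends to $\infty$ if $p>0$ and to $0$ if $p<0$. Integrating the Poisson law against the posterior gives, for $j\neq i$,
\begin{equation}\label{eq:K}
K(y,z):=\PP(Y_j=z\mid Y_i=y)=\frac{\Gamma(y+z+k)}{\Gamma(y+k)\,z!}\,q^z(1-q)^{y+k},
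\qquad q:=\frac{\lambda}{2\lambda+\theta}\in\big(0,\tfrac12\big).
\end{equation}

\section{Ironed Policies and Their Structure}\label{sec:iron}

In the first two subsections, each signal $Y_i$ takes values in an arbitrary measurable space with a partial order. Products carry the product order.

\subsection{Ironing a single policy}

We approximate a policy by the nearest nonincreasing one. The next lemma is a form of a standard property of isotonic regression \cite{BBBB}.

\begin{lemma}\label{lem:iron}
For every policy $\mu_i$ there is a nonincreasing function $\nu_i$ with values in $[0,1]$ such that
\begin{equation}\label{eq:iron}
\EE\big[(\mu_i-\nu_i)(Y_i)\,\one(\nu_i(Y_i)\in I)\,h(Y_i)\big]\le0
\end{equation}
for every interval $I\subseteq\R$ and every bounded nonincreasing function $h$.
\end{lemma}

\begin{IEEEproof}
The nonincreasing $[0,1]$-valued functions form a convex subset of $L^2$ of the law of $Y_i$. This set is closed, because an $L^2$ limit is almost surely the upper limit of a subsequence, and upper limits preserve monotonicity. Let $\nu_i$ be the projection of $\mu_i$ onto it. Truncation to $[0,1]$ preserves monotonicity and does not increase the distance to $\mu_i$. Hence $\nu_i$ is also nearest to $\mu_i$ among all bounded nonincreasing functions.

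Let $\psi:\R\to[0,1]$ be Lipschitz. For small $\epsilon>0$, the map $(s,r)\mapsto s+\epsilon\psi(s)r$ is nondecreasing in both arguments on $\{|r|\le\sup|h|\}$. So $\nu_i+\epsilon\psi(\nu_i)h$ is bounded and nonincreasing. Differentiating its squared distance to $\mu_i$ at $\epsilon=0$ gives $\EE[((\mu_i-\nu_i)\psi(\nu_i)h)(Y_i)]\le0$. The indicator of $I$ is a pointwise limit of such functions $\psi$, and \eqref{eq:iron} follows by dominated convergence.
\end{IEEEproof}

We call $\nu_i$ the \emph{ironed} version of $\mu_i$. Its level sets define deterministic nonincreasing policies
\[
\mu_i^t(y)=\one(\nu_i(y)>t),\quad t\in[0,1],\qquad\text{with}\quad\int_0^1\mu_i^t\,dt=\nu_i .
\]

\subsection{Ironing all policies at once}

\begin{definition}[Monotone beliefs]
The signals have \emph{monotone beliefs} if, for every $i$ and every bounded nonincreasing $f$, there is a bounded nonincreasing $h$ such that $\EE[f(Y_{-i})\mid Y_i]=h(Y_i)$ almost surely.
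\end{definition}

This is the kind of condition on beliefs used in \cite{VZV}. Under it, any profile is outperformed on average by the profiles $\mu^t=(\mu_1^t,\dots,\mu_N^t)$, in which all agents cut their ironed policies at the same level.

\begin{theorem}[Rearrangement Inequality]\label{thm:iron}
Suppose that the signals $Y=(Y_1,\dots,Y_N)$ have monotone beliefs. Let $A\in\{0,1\}^N$ satisfy $\PP(A_i=1\mid Y)=\mu_i(Y_i)$ for all $i$. Then, for every supermodular $F$,
\begin{equation}\label{eq:ben}
\EE[F(A)]\le\int_0^1\EE\big[F\big(\mu_1^t(Y_1),\dots,\mu_N^t(Y_N)\big)\big]\,dt .
\end{equation}
Moreover, for every nondecreasing $\gamma$ with values in $[0,\infty]$,
\begin{equation}\label{eq:cost}
\EE[\nu_i(Y_i)\gamma(Y_i)]\le\EE[\mu_i(Y_i)\gamma(Y_i)].
\end{equation}
\end{theorem}

\begin{IEEEproof}
For \eqref{eq:cost}, take $I=\R$ and $h=-\min\{\gamma,n\}$ in \eqref{eq:iron}, and let $n\to\infty$.

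For \eqref{eq:ben}, assume without loss of generality that $F(0)=0$, and put $C=\max|F|$. Fix $n\ge1$ and let $V_i=\lceil n\nu_i(Y_i)\rceil/n$. Order the agents by decreasing $V_i$, breaking ties by increasing index. Activate them one at a time in this order, and let $w_i$ be the increase of $F$ when agent $i$ is added. Then $|w_i|\le2C$, and $w_i$ is a function of $Y$.

Given $a\in\{0,1\}^N$, activate only the agents with $a_i=1$, in the same order. Each of them now joins a subset of its predecessors, so supermodularity gives
\begin{equation}\label{eq:greedy}
F(a)\le\sum_ia_iw_i .
\end{equation}
Equality holds if the active agents form an initial segment of the order. This is the case for $a=(\one(V_i>t))_i$, and integrating over $t$ yields
\begin{equation}\label{eq:lovasz}
\int_0^1F\big((\one(V_i>t))_i\big)\,dt=\sum_iV_iw_i .
\end{equation}

Now fix $i$ and $s\in\{0,1/n,\dots,1\}$. On the event $\{V_i=s\}$, the predecessors of $i$ are the agents $j<i$ with $V_j\ge s$ and the agents $j>i$ with $V_j>s$. On this event, therefore,
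\[
w_i=f_{i,s}(Y_{-i}):=\partial_iF\big((\one(V_j\ge s))_{j<i},(\one(V_j>s))_{j>i}\big).
\]
Each $V_j$ is nonincreasing in $Y_j$ and $\partial_iF$ is nondecreasing, so $f_{i,s}$ is nonincreasing. By monotone beliefs, $\EE[f_{i,s}(Y_{-i})\mid Y_i]=h_{i,s}(Y_i)$ with $h_{i,s}$ bounded and nonincreasing. The event $\{V_i=s\}$ has the form $\{\nu_i(Y_i)\in I\}$, so Lemma~\ref{lem:iron} gives
\begin{equation}\label{eq:key}
\EE[(\mu_i-\nu_i)(Y_i)\,w_i]=\sum_s\EE\big[(\mu_i-\nu_i)(Y_i)\,\one(V_i=s)\,h_{i,s}(Y_i)\big]\le0 .
\end{equation}
Combining \eqref{eq:greedy} and \eqref{eq:key} with $|V_i-\nu_i(Y_i)|\le1/n$, we obtain
\[
\EE[F(A)]\le\sum_i\EE[\mu_i(Y_i)w_i]\le\sum_i\EE[\nu_i(Y_i)w_i]\le\sum_i\EE[V_iw_i]+\frac{2CN}{n}.
\]
The vectors $(\one(V_i>t))_i$ and $(\mu_i^t(Y_i))_i$ differ on a set of $t$ of measure at most $N/n$. By \eqref{eq:lovasz}, inequality \eqref{eq:ben} therefore holds up to an error of $4CN/n$. Let $n\to\infty$.
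\end{IEEEproof}

\begin{remark}
For constant signals, \eqref{eq:ben} reduces to the classical fact that the comonotone coupling maximizes supermodular expectations \cite{Tchen}. The theorem does not require discrete signals. In particular, it applies to a Gaussian state observed in independent Gaussian noise.
\end{remark}

\subsection{Beliefs and cost estimates under Poisson observations}

\begin{lemma}\label{lem:poisson}
In the extended model, the signals have monotone beliefs with respect to $\preceq$. Each $\hat c_i$ is nondecreasing with respect to $\preceq$. If $y\prec y'$ and $\hat c_i(y)<\infty$, then $\hat c_i(y)<\hat c_i(y')$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:poisson}.
\end{IEEEproof}

\section{Global Optimality of Threshold Policies}\label{sec:main}

We can now prove the main result. It involves no condition on the prior, on $\lambda$, or on the size of the benefit.

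\begin{theorem}[Global Optimality of Threshold Strategies]\label{thm:main}
Consider the Global Game \eqref{eq:utility} with $N\ge2$ agents, Poisson observations and any prior on $(0,\infty)$, under Assumption~\ref{as:main}. The potential $\Phi$ attains its maximum over all policy profiles. Every maximizer is a BNE in which all agents use one and the same deterministic threshold policy, with $\tau\in\{-1,0,1,\dots\}\cup\{\infty\}$. This policy is of the low type if $c$ is nondecreasing, and of the high type if $c$ is nonincreasing.
\end{theorem}

\begin{IEEEproof}
Monotonicity in the signal refers to $\preceq$ throughout. Steps 1 and 2 are carried out in the extended model.

\emph{Step 1: a maximizer exists.} The set of profiles is a countable product of copies of $[0,1]$, and so is compact and metrizable. The first term of \eqref{eq:Phi} is continuous by dominated convergence. The expected costs are lower semicontinuous by Fatou's lemma. Hence $\Phi$ has a maximizer, and every maximizer is a BNE by \eqref{eq:exact}.

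\emph{Step 2: every maximizer is monotone.} Let $\mu$ be a maximizer. Since $\Phi(\mu)\ge0$, its expected costs are finite. Lemma~\ref{lem:poisson}, Theorem~\ref{thm:iron} and Tonelli's theorem give
\begin{equation}\label{eq:chain}
\Phi(\mu)\ge\int_0^1\Phi(\mu^t)\,dt\ge\Phi(\mu)+\sum_i\Big(\EE[(\mu_i\hat c_i)(Y_i)]-\EE[(\nu_i\hat c_i)(Y_i)]\Big).
\end{equation}
Each term of the sum is nonnegative by \eqref{eq:cost}, so each is zero.

Fix $i$ and $y$. If $\hat c_i(y)=\infty$, finiteness of the two expected costs forces $\mu_i(y)=\nu_i(y)=0$. Suppose that $\hat c_i(y)<\infty$. Only finitely many signals differ from $y$ by one unit in one coordinate. By the strict inequality in Lemma~\ref{lem:poisson}, both functions $\hat c_i\pm\delta\one_{\{y\}}$ are nonnegative and nondecreasing for small $\delta>0$. Applying \eqref{eq:cost} to them gives
\[
\pm\,\delta\,\PP(Y_i=y)\big(\mu_i(y)-\nu_i(y)\big)\ge0 .
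\]
Thus $\mu_i=\nu_i$, and $\mu_i$ is nonincreasing.

\emph{Step 3: all agents use the same policy.} We return to the model \eqref{eq:utility}, where $\hat c_i=\hat c$ for all $i$, and adapt a standard argument for symmetric supermodular games \cite{Vives}. Since the policies are nonincreasing, so is $\EE[b(1+|A_{-i}|)\mid Y_{-i}]$ as a function of $Y_{-i}$. By Lemma~\ref{lem:poisson}, $\hat b_i$ is nonincreasing, and $\hat b_i(y)=\hat c(y)$ for at most one $y$. By \eqref{eq:BNE}, each $\mu_i$ takes a value in $(0,1)$ at no more than one signal. Any two nonincreasing functions on a chain with this property are pointwise comparable.

Suppose that two agents use different policies, say $\mu_1\le\mu_2$ with $\mu_1(y)<\mu_2(y)$. Put $S=\sum_{j\ge3}A_j$. Exchanging the roles of $Y_1$ and $Y_2$ in $\hat b_2$ gives
\[
\hat b_1(y)-\hat b_2(y)=\EE\big[(\mu_2-\mu_1)(Y_2)\,\big(b(S+2)-b(S+1)\big)\bigm|Y_1=y\big]>0,
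\]
because $b$ is strictly increasing and $\PP(Y_2=y\mid Y_1=y)>0$. Since $\mu_2(y)>0$, we have $\hat b_2(y)\ge\hat c(y)$. Hence $\hat b_1(y)>\hat c(y)$ and $\mu_1(y)=1$, a contradiction.

\emph{Step 4: the policy is deterministic.} If the common policy had a value in $(0,1)$ at $y$, then $\hat b_1(y)=\hat c(y)$. By \eqref{eq:exact}, changing $\mu_1(y)$ alone to $1$ would give another maximizer, contrary to Step 3. A deterministic policy that is nonincreasing for $\preceq$ is a threshold policy of the stated type.
\end{IEEEproof}

\begin{theorem}[Networks and Shared Observations]\label{thm:network}
In the extended model, $\Phi$ has a deterministic maximizer. Every maximizer is a BNE whose policies are nonincreasing with respect to $\preceq$. In particular, in a deterministic maximizer, every agent who observes a single counter uses a threshold policy.
\end{theorem}

\begin{IEEEproof}
Apply Steps 1 and 2 above. Since equality holds in \eqref{eq:chain}, the deterministic profile $\mu^t$ is a maximizer for almost every $t$.
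\end{IEEEproof}

The main theorem also justifies, for the utilities considered here, the restriction to identical thresholds used in the social-planner approach of \cite{Planner}.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $B(\ell)=\ell\,b(\ell)$, with $B(0)=0$, be strictly convex on $\{0,\dots,N\}$. This holds for the linear benefit. Then the total utility $\sum_i\mathcal J_i$ has a maximizer over all profiles, and every maximizer is a common threshold profile.
\end{corollary}

\begin{IEEEproof}
The total utility is the potential \eqref{eq:Phi} for the strictly increasing benefit $B(\ell)-B(\ell-1)$.
\end{IEEEproof}

The threshold structure in Theorem~\ref{thm:main} cannot be deduced from the equilibrium conditions alone.

\begin{proposition}[Equilibria without a threshold]\label{prop:band}
Consider the Gamma model with $p>0$ and $\lambda>\theta$. There are an integer $z\ge1$ and an open interval of gains $g$ with the following property: for all sufficiently large $N$, the profile $\mu_i(y)=\one(y=z)$ is a BNE in which every agent strictly prefers its action at every signal.
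\end{proposition}

\begin{IEEEproof}
Since $q/(1-2q)=\lambda/\theta>1$, there is an integer $z\ge1$ with
\begin{equation}\label{eq:z}
q(k-1)+p<(1-2q)z<qk+p .
\end{equation}
Let $\rho(y)=K(y,z)/\hat c(y)$. By \eqref{eq:chat} and \eqref{eq:K},
\[
\frac{\rho(y+1)}{\rho(y)}=(1-q)\frac{y+z+k}{y+k+p}.
\]
This ratio minus one has the sign of $(1-q)z-qk-p-qy$. By \eqref{eq:z}, that sign is positive for $y\le z-1$ and negative for $y\ge z$. Choose $g$ such that $g\rho(z)>1>g\max_{y\ne z}\rho(y)$. Under the stated profile,
\[
\frac{\hat b_i(y)}{\hat c(y)}=\frac{g}{N\hat c(y)}+\frac{N-1}{N}\,g\rho(y),
\]
which converges to $g\rho(y)$ uniformly in $y$ as $N\to\infty$. For large $N$, it is above one at $z$ and below one elsewhere.
\end{IEEEproof}

\section{The Exact Range of Gains}\label{sec:gain}

From now on we work in the Gamma model. For $\alpha\in[0,1]$, let
\[
R_\alpha(\tau)=\sum_{z<\tau}K(\tau,z)+\alpha K(\tau,\tau).
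\]
This is the probability that an agent with signal $\tau$ assigns to another agent having a smaller signal, with ties weighted by $\alpha$. It is a discrete version of the rank belief of \cite{MSY}. The weight $\alpha=1$ governs the existence of equilibria, and the weight $\alpha=\frac12$ governs the potential. For $\alpha>0$, put
\[
G_\alpha(\tau)=\frac{\hat c(\tau)}{R_\alpha(\tau)},\qquad
W_\alpha(\tau)=\frac{\Delta R_\alpha(\tau)}{|\Delta\hat c(\tau)|},
\]
for integers $\tau\ge0$ with $\tau+k+p>0$.

\begin{lemma}\label{lem:shape}
Let $k\ge1$ and $\alpha\in(0,1]$.
\begin{enumerate}
\item[(i)] If $|p|\ge1$, then $W_\alpha$ is strictly increasing up to some index and nonincreasing from there on.
\item[(ii)] If $p\ge1$, then $G_\alpha$ is strictly decreasing up to some index and nondecreasing from there on.
\end{enumerate}
In both statements the initial part may consist of a single point.
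\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:shape}.
\end{IEEEproof}

The next theorem sharpens the two existence theorems of \cite{VT} to equivalences. Its proof is an extremal fixed-point argument in the spirit of \cite{VZV}.

\begin{theorem}[Critical Gain]\label{thm:gain}
Consider the Gamma model with $N\ge2$.
\begin{enumerate}
\item[(i)] For $p>0$, let
\begin{equation}\label{eq:gstar}
g_N^\star=\min_{\tau\in\Z_{\ge0}}\frac{N\hat c(\tau)}{1+(N-1)R_1(\tau)} .
\end{equation}
If $g\ge g_N^\star$, there is a BNE with a common proper low threshold. If $g<g_N^\star$, the only BNE is that no agent ever activates.
\item[(ii)] For $p<0$, let
\[
g_N^\star=\max_{\tau\in\Z_{\ge0}}\frac{N\hat c(\tau)}{N-(N-1)R_1(\tau)}\in(0,\infty].
\]
If $g\le g_N^\star$, there is a BNE with a common proper high threshold. If $g>g_N^\star$, the only BNE is that all agents always activate.
\end{enumerate}
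\end{theorem}

\begin{IEEEproof}
Let $\beta(y,\tau)\in[g/N,g]$ be the benefit estimate at signal $y$ when all other agents use threshold $\tau$ of the relevant type. Both extrema are attained because of the limits of $\hat c$.

(i) The function $\beta$ is nonincreasing in $y$ by Lemma~\ref{lem:poisson}, and it is nondecreasing in $\tau$. The set $T=\{\tau\ge0:\beta(\tau,\tau)\ge\hat c(\tau)\}$ is finite, and it is nonempty exactly when $g\ge g_N^\star$. In that case let $\tau=\max T$. Then
\[
\beta(y,\tau)\ge\beta(\tau,\tau)\ge\hat c(\tau)\ge\hat c(y)\quad(y\le\tau),\qquad
\beta(y,\tau)\le\beta(y,y)<\hat c(y)\quad(y>\tau),
\]
so the common threshold $\tau$ satisfies \eqref{eq:BNE}.

Conversely, take any BNE in which someone activates with positive probability. Since $\hat c\to\infty$, there is a largest signal $\tau$ at which some agent $i$ does so. All policies are then at most $\one(y\le\tau)$. Hence $\hat c(\tau)\le\hat b_i(\tau)\le\beta(\tau,\tau)$, and $T\ne\emptyset$. If $T=\emptyset$, then $g/N<\hat c(y)$ for all $y$, so never activating is indeed a BNE.

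(ii) Now $\beta$ is nondecreasing in $y$ and nonincreasing in $\tau$. The set $T=\{\tau\ge0:\beta(\tau,\tau)\le\hat c(\tau)\}$ is finite, and it is nonempty exactly when $g\le g_N^\star$. For $\tau=\max T$, the displayed inequalities hold with their directions reversed, which gives the BNE.

Conversely, take any BNE in which someone is inactive with positive probability. Since $\hat c\to0$, there is a largest signal $\tau$ at which some agent $i$ is. All policies are at least $\one(y>\tau)$, so $\hat c(\tau)\ge\hat b_i(\tau)\ge\beta(\tau,\tau)$ and $T\ne\emptyset$. If $T=\emptyset$, then $g>\hat c(y)$ for all $y$, so always activating is a BNE.
\end{IEEEproof}

The bound $\underline g_N$ in \eqref{eq:old} is the term $\tau=0$ of \eqref{eq:gstar}. We now determine how much is lost by using only that term.

\begin{corollary}\label{cor:gap}
For $p>0$,
\begin{equation}\label{eq:gap}
g_N^\star\le\frac{2N}{N+1}\,\frac{\Gamma(k+p)}{\Gamma(k)\,\theta^p},\qquad
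\liminf_{N\to\infty}\frac{\underline g_N}{g_N^\star}\ge\frac12\Big(\frac{\theta}{\theta+\lambda}\Big)^p\Big(\frac{\theta+2\lambda}{\theta+\lambda}\Big)^k .
\end{equation}
For $p\ge1$, we have $g_N^\star=\underline g_N$ for all $N\ge2$ if and only if $kq\big(k-(k+1)q\big)\le p$.
\end{corollary}

\begin{IEEEproof}
Average the inequality $g_N^\star(1+(N-1)R_1(y))\le N\hat c(y)$ over the law of $Y_1$. Since $\EE[R_1(Y_1)]=\PP(Y_2\le Y_1)\ge\frac12$ and $\EE[\hat c(Y_1)]=\EE[X^p]$, this gives the first bound. The second follows from the first and \eqref{eq:old}.

We have $R_1(1)/R_1(0)=(1-q)(1+(k+1)q)$ and $\hat c(1)/\hat c(0)=1+p/k$. The stated condition is therefore $G_1(0)\le G_1(1)$. If it holds, $G_1$ is nondecreasing by Lemma~\ref{lem:shape}. The reciprocal of the ratio in \eqref{eq:gstar} equals $\frac1{N\hat c}+\frac{N-1}{NG_1}$, so it is largest at $\tau=0$. If the condition fails, this reciprocal is larger at $\tau=1$ than at $\tau=0$ for large $N$.
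\end{IEEEproof}

\section{The Potential with Finitely and Infinitely Many Agents}\label{sec:shape}

By Theorem~\ref{thm:main}, maximizing $\Phi$ is a one-dimensional problem. Let $\phi_N(\tau)$ be the value of $\Phi/N$ at the common threshold $\tau$, which is low for $p>0$ and high for $p<0$. Since $F(a)=\frac gN\big(|a|+\sum_{i<j}a_ia_j\big)$,
\begin{equation}\label{eq:phi}
\phi_N(\tau)=\frac gN\,\PP(A_1=1)+\frac g2\Big(1-\frac1N\Big)\PP(A_1=A_2=1)-\EE[A_1X^p].
\end{equation}
We allow $N=\infty$, with $1/N=0$. For $p>0$, the function $\phi_\infty$ is the mean-field potential of \cite{VT}, up to the constant $\frac12\EE[X^p]$.

Write $R=R_{1/2}$, $G=G_{1/2}$ and $\pi(\tau)=\PP(Y_1=\tau)$. By symmetry,
\[
\PP(\max\{Y_1,Y_2\}=\tau)=2\pi(\tau)R(\tau),\qquad
\PP(\min\{Y_1,Y_2\}=\tau)=2\pi(\tau)(1-R(\tau)).
\]
Hence, for $\tau\ge0$ with $\tau+k+p>0$,
\begin{equation}\label{eq:D}
\phi_N(\tau)-\phi_N(\tau-1)=\pi(\tau)D_N(\tau),\qquad
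D_N=\begin{cases}\frac gN+g(1-\frac1N)R-\hat c,&p>0,\\[2pt]
\hat c-g+g(1-\frac1N)R,&p<0.\end{cases}
\end{equation}

For $p>0$ we have $D_N\le g-\hat c$. So $\phi_N$ decreases strictly beyond the largest $\bar T$ with $\hat c(\bar T)\le g$, where $\bar T=-1$ if there is none. The global maximizers of $\Phi$ are thus found by comparing $\bar T+2$ partial sums of \eqref{eq:D}, and this number does not depend on $N$. If $g>\frac{2N}{N+1}\EE[X^p]$, then $\phi_N(\infty)>0=\phi_N(-1)$, so every optimal threshold is proper.

\begin{corollary}[Exactness of the mean-field threshold]
Let $p>0$, and let $\tau_\infty$ be the largest maximizer of $\phi_\infty$ on $\{-1,0,1,\dots\}$. Put $\delta=\phi_\infty(\tau_\infty)-\max_{\tau>\tau_\infty}\phi_\infty(\tau)>0$. For every $N\geq2$ with $N>g/(2\delta)$, the common threshold $\tau_\infty$ is the unique maximizer of $\Phi$ over all profiles. In particular, it is an exact BNE.
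\end{corollary}

\begin{IEEEproof}
By \eqref{eq:D}, $\phi_N(\tau)-\phi_\infty(\tau)=\frac gN\sum_{y\le\tau}\pi(y)(1-R(y))$. This difference is strictly increasing in $\tau$. It lies in $[0,g/(2N)]$, because $\EE[R(Y_1)]=\frac12$. The first fact shows that $\tau_\infty$ beats all smaller thresholds, and the second that it beats all larger ones. Apply Theorem~\ref{thm:main}.
\end{IEEEproof}

The \emph{sign pattern} of a sequence is the list of signs of its nonzero increments, with consecutive repetitions merged. The sequence is \emph{unimodal} if no negative increment is followed later by a positive one.

\begin{theorem}[Shape of the Potential]\label{thm:shape}
Consider the Gamma model.
\begin{enumerate}
\item[(i)] If $|p|\ge1$ and $2\le N\le\infty$, the sign pattern of $\phi_N$, on the range where it is finite, is a subsequence of $(+,-,+,-)$. Thus $\phi_N$ has at most two peaks.
\item[(ii)] If $p\ge1$, the sign pattern of $\phi_\infty$ is a subsequence of $(-,+,-)$. On $\Z_{\ge0}$, the function $\phi_\infty$ fails to be unimodal if and only if
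\begin{equation}\label{eq:window}
\min_{\tau\ge1}G(\tau)<g<G(1).
\end{equation}
\item[(iii)] If $p\ge1$, then $\phi_\infty$ is unimodal on $\Z_{\ge0}$ for every $g>0$ if and only if
\begin{equation}\label{eq:criterion}
(k+1)(1-q)\big[4+4(k+2)q+(k+2)(k+3)q^2\big]\le2(k+1+p)\big[2+(k+1)q\big].
\end{equation}
For $p=1$ and integer $k$, this holds for all $\lambda,\theta>0$ if and only if $k\in\{1,2\}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) For either sign of $p$, equation \eqref{eq:D} gives
\[
\Delta D_N=|\Delta\hat c|\,\big(g(1-\tfrac1N)W_{1/2}-1\big).
\]
By Lemma~\ref{lem:shape}(i), the set where $\Delta D_N>0$ is an interval. So $D_N$ is first nonincreasing, then increasing, and then nonincreasing, where any of these parts may be absent. Its signs therefore form a subsequence of $(+,-,+,-)$.

(ii) The increment $\phi_\infty(\tau)-\phi_\infty(\tau-1)$ has the sign of $g-G(\tau)$. By Lemma~\ref{lem:shape}(ii), the set $\{G<g\}$ is an interval, which gives the sign pattern. Unimodality on $\Z_{\ge0}$ fails exactly when $G(s)>g>G(t)$ for some $1\le s<t$. Such an $s$ lies in the decreasing part of $G$, so $G(1)\ge G(s)$ and \eqref{eq:window} holds. For the converse, take $s=1$.

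(iii) By Lemma~\ref{lem:shape}(ii), the interval \eqref{eq:window} is empty if and only if $G(1)\le G(2)$. This inequality is \eqref{eq:criterion}, because $\hat c(2)/\hat c(1)=(k+1+p)/(k+1)$ and
\[
R(1)=(1-q)^{k+1}\Big(1+\frac{k+1}2q\Big),\qquad
R(2)=(1-q)^{k+2}\Big(1+(k+2)q+\frac{(k+2)(k+3)}4q^2\Big).
\]
Let $p=1$. For $k=1$, condition \eqref{eq:criterion} reads $q-6q^3\le1$, which is true. For $k=2$, it reads $3q+3q^2-15q^3\le1$. The left side has maximum $7/9$ on $[0,\frac12]$, attained at $q=\frac13$, so this is true as well. At $q=\frac12$, the left side of \eqref{eq:criterion} minus the right side is $(k^3+6k^2-5k-42)/8$, which is positive for $k\ge3$. For such $k$, the condition therefore fails whenever $\theta/\lambda$ is small enough.
\end{IEEEproof}

\subsection{Numerical Examples}

We revisit the three numerical settings of \cite{VT}, all of which have $p=1$. The first two have $k\le2$, so Theorem~\ref{thm:shape} proves the unimodality observed there, for every gain. In the first setting, $k=\theta=1$ and $\lambda=5$, condition \eqref{eq:z} holds for $z=12,\dots,15$. For suitable gains and large $N$, that game therefore also has equilibria in which the agents activate at a single count.

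The third setting has $k=3$, $\theta=0.1$ and $\lambda=1$. The finite sums defining $R_\alpha$ give the following values, rounded to three decimals.
\begin{center}
\begin{tabular}{|c|cccccc|}
\hline
$\tau$&0&1&2&3&4&5\\\hline
$G_1(\tau)$&18.976&16.629&16.995&18.006&19.252&20.601\\
$G_{1/2}(\tau)$&37.952&24.741&22.683&22.682&23.384&24.399\\\hline
\end{tabular}
\end{center}
By Lemma~\ref{lem:shape}(ii), both rows are nondecreasing beyond the range shown. As $N\to\infty$, the critical gain tends to $16.629$, while \eqref{eq:old} requires $g>18.976$. The mean-field potential is not unimodal for gains between approximately $22.682$ and $24.741$, although these gains satisfy \eqref{eq:old} for large $N$. For $g=24$, its peaks on $\Z_{\ge0}$ are at $\tau=0$ and $\tau=4$. The gains $20$, $40$ and $60$ tabulated in \cite{VT} all lie outside this window.

The gap in Corollary~\ref{cor:gap} grows quickly with the shape. For $k=20$, $\theta=p=1$ and $\lambda=5$, the bound $\underline g_N$ tends to about $6.1\times10^5$, whereas $g_N^\star<40$ for every $N$.

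\section{Conclusions and Future Work}\label{sec:concl}

For identical agents with Poisson observations and utilities satisfying Assumption~\ref{as:main}, every global maximizer of the potential is a common threshold profile. In the quorum sensing interpretation of \cite{VT}, this means that no combination of band-pass responses, randomization or division of labor achieves a higher potential than one threshold shared by the whole colony. In the Gamma model we have also found the exact range of gains that support a proper threshold and, for $p\ge1$, the exact conditions for unimodality of the mean-field potential.

Three questions remain open. Lemma~\ref{lem:shape} does not cover exponents with $0<|p|<1$, which arise once $p$ is allowed to be a non-integer. Proposition~\ref{prop:band} exhibits non-threshold equilibria but does not classify them. Finally, when agents share observations, as in the Gaussian model of \cite{Mahdavifar}, Theorem~\ref{thm:network} shows that the optimal activation regions are monotone, but it does not determine their boundaries.

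\appendices

\section{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}

Let $P_y$ be the posterior of $X$ given $Y_i=y$. Its density with respect to the prior is proportional to $x^{|y|}e^{-\Lambda x}$, where $\Lambda=\sum_{m\in S_i}\lambda_m$. So $P_y$ is equivalent to the prior and has a finite mean $\bar x_y$. If $y'$ is obtained by adding one to a coordinate of $y$, then $dP_{y'}/dP_y=x/\bar x_y$. For every upper set $U\subseteq(0,\infty)$, it follows that
\begin{equation}\label{eq:cov}
P_{y'}(U)-P_y(U)=\frac{\operatorname{Cov}_{P_y}(X,\one_U(X))}{\bar x_y}\ge0,
\end{equation}
with strict inequality if $0<\PP(X\in U)<1$. In particular, $P_y$ is stochastically increasing in $y$ for the coordinatewise order.

A bounded, coordinatewise nonincreasing function of $Y_{-i}$ is a bounded nonincreasing function $f$ of $Z=(Z_1,\dots,Z_M)$. Put
\[
\bar f(y,x)=\EE\big[f\big(y,(Z_m)_{m\notin S_i}\big)\bigm|X=x\big].
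\]
This function is nonincreasing in $y$. It is also nonincreasing in $x$, since the counters are conditionally independent and stochastically increasing in $x$. Therefore $\EE[f(Z)\mid Y_i=y]=\int\bar f(y,x)P_y(dx)$ is nonincreasing in $y$. Replacing $f$ by $-f$ gives the same property for the reversed order. This proves that beliefs are monotone.

Finally, $\hat c_i(y)=\int_0^\infty P_y(c_i>s)\,ds$. The sets $\{c_i>s\}$ are upper sets if $c_i$ is nondecreasing, and lower sets if $c_i$ is nonincreasing. Since $c_i(X)$ is not almost surely constant, $0<\PP(c_i(X)>s)<1$ for all $s$ in an interval of positive length. Integrating \eqref{eq:cov} over $s$ proves the claims about $\hat c_i$ for neighboring signals, and hence for all comparable signals. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:shape}}\label{app:shape}

\subsection{The increments of the rank belief}

Put $e(z)=q\frac{y+k+z}{y+k}K(y,z)$ for $z\ge0$, and $e(-1)=0$. From \eqref{eq:K},
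\[
K(y+1,z)=(1-q)\frac{y+k+z}{y+k}K(y,z),\qquad \frac{z}{y+k}K(y,z)=e(z-1).
\]
Hence $K(y,z)-K(y+1,z)=e(z)-e(z-1)$. Take $y=\tau$, sum over $z\le\tau$, and write $d(\tau)=K(\tau,\tau)$. This gives $R_1(\tau)-R_0(\tau+1)=q\frac{2\tau+k}{\tau+k}d(\tau)$, and so
\[
\Delta R_\alpha(\tau)=\alpha\,d(\tau+1)+(1-\alpha)\,d(\tau)-q\frac{2\tau+k}{\tau+k}\,d(\tau).
\]
Substituting \eqref{eq:K}, we obtain
\begin{equation}\label{eq:dR}
\Delta R_\alpha(\tau)=q^\tau(1-q)^{\tau+k}\frac{\Gamma(2\tau+k)}{\Gamma(\tau+k+1)\Gamma(\tau+2)}\,Q(\tau),
\end{equation}
where
\[
Q(\tau)=\alpha q(1-q)(2\tau+k)(2\tau+k+1)+(1-\alpha)(\tau+k)(\tau+1)-q(2\tau+k)(\tau+1).
\]
The leading coefficient of this quadratic is $\kappa=(1-2q)(1-\alpha(1-2q))>0$. Moreover,
\begin{align*}
Q(-k)&=-qk(k-1)\big(1-\alpha(1-q)\big)\le0,\\
Q(-1)&=\alpha q(1-q)(k-1)(k-2),\\
Q(-k/2)&=(1-\alpha)\tfrac k2\big(1-\tfrac k2\big).
\end{align*}
The first line shows that $Q(\tau)=\kappa(\tau+r_1)(\tau+r_2)$ with real $r_1\le k\le r_2$. For $s<k$, the value $Q(-s)$ has the sign of $r_1-s$. The other two lines, together with $r_1\le k$ when $k=1$, then give
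\begin{equation}\label{eq:roots}
\tfrac k2\le r_1\le1\quad\text{if }1\le k\le2,\qquad 1<r_1\le\tfrac k2\quad\text{if }k>2 .
\end{equation}
In particular, $W_\alpha>0$. From \eqref{eq:chat} we also have
\begin{equation}\label{eq:dc}
|\Delta\hat c(\tau)|=\frac{|p|}{(\lambda+\theta)^p}\,\frac{\Gamma(\tau+k+p)}{\Gamma(\tau+k+1)} .
\end{equation}

When $k>2$ and $p\ge1$, we extend the sequences to $\tau=-1$. Set $R_\alpha(-1)=0$ and define $\hat c(-1)>0$ by \eqref{eq:chat}. Then \eqref{eq:dc} holds at $\tau=-1$. So does \eqref{eq:dR}, since both of its sides equal $\alpha(1-q)^k$.

\subsection{Proof of part (i)}

Let $L(\tau)=\log\big(W_\alpha(\tau+1)/W_\alpha(\tau)\big)$. By \eqref{eq:dR} and \eqref{eq:dc},
\[
L(\tau)=\log\big(4q(1-q)\big)+\log\frac{(\tau+\frac k2)(\tau+\frac{k+1}2)(\tau+r_1+1)(\tau+r_2+1)}{(\tau+2)(\tau+k+p)(\tau+r_1)(\tau+r_2)} .
\]
All eight factors are positive on the range considered. This includes $\tau=-1$ in the extended case, by \eqref{eq:roots}. The first term is negative because $q<\frac12$. Define
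\[
\eta=\one_{[r_1,r_1+1)}+\one_{[r_2,r_2+1)}+\one_{[2,\infty)}+\one_{[k+p,\infty)}-\one_{[k/2,\infty)}-\one_{[(k+1)/2,\infty)},
\qquad m(s)=\int_{-\infty}^s\eta .
\]
Then $m(s)=\frac12-p$ for large $s$. Let $s_0$ be the smallest of the eight constants added to $\tau$ above. The second term of $L$ equals $\int_{s_0}^\infty\eta(s)/(\tau+s)\,ds$, and integration by parts gives
\begin{equation}\label{eq:L}
L(\tau)=\log\big(4q(1-q)\big)+\int_{s_0}^\infty\frac{m(s)}{(\tau+s)^2}\,ds .
\end{equation}
We show that $L(\tau)\le0$ implies $L(\tau+1)\le0$. Since $L$ is eventually negative, this proves (i). The argument is of the variation-diminishing type \cite{Karlin}.

\emph{Case 1: $p\le-1$.} Fix $s$, and let $\sigma(r)=(s-r)_+-(s-r-1)_+$. This is nonnegative and nonincreasing in $r$. Dropping the term $\sigma(r_2)$ and using $k+p\le k-1$, we get
\[
m(s)\ge\sigma(r_1)+(s-2)_++(s-k+1)_+-(s-\tfrac k2)_+-(s-\tfrac{k+1}2)_+ .
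\]
By \eqref{eq:roots}, we have $\sigma(r_1)\ge\sigma(1)$ if $k\le2$, and $\sigma(r_1)\ge\sigma(k/2)$ if $k>2$. Hence
\[
m(s)\ge\begin{cases}(s-1)_++(s-k+1)_+-2(s-\frac k2)_+,&k\le2,\\[2pt]
(s-2)_++(s-k+1)_+-2(s-\frac{k+1}2)_+,&k>2.\end{cases}
\]
Both expressions are nonnegative by convexity of the positive part. So $L$ is nonincreasing by \eqref{eq:L}.

For the two remaining cases, note that $p\ge1$ implies $k+p\ge2$. Therefore $\eta\ge0$ on $[k+p,\infty)$, and
\begin{equation}\label{eq:tail}
m(s)\le\tfrac12-p<0\qquad\text{for }s\ge k+p .
\end{equation}

\emph{Case 2: $p\ge1$ and $k\le2$.} By \eqref{eq:roots}, the intervals $[r_1,r_1+1)$ and $[2,\infty)$ are disjoint subsets of $[k/2,\infty)$. Also $r_2\ge k\ge(k+1)/2$. Hence $\eta\le0$ below $k+p$. With \eqref{eq:tail}, this gives $m\le0$ everywhere. So $L<0$, and $W_\alpha$ is decreasing.

\emph{Case 3: $p\ge1$ and $k>2$.} By \eqref{eq:roots}, the intervals $[r_1,r_1+1)$ and $[2,\infty)$ cover $[k/2,\infty)$. So $\eta\ge0$ below $(k+1)/2$. Since $r_1+1\le k/2+1<k\le r_2$, the two unit intervals in the definition of $\eta$ are disjoint. So $\eta\le0$ on $[(k+1)/2,k+p)$. With \eqref{eq:tail}, it follows that there is $s_1\ge(k+1)/2$ such that $m\ge0$ below $s_1$ and $m\le0$ above $s_1$.

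The ratio $(\tau+s_1)^2/(\tau+s)^2$ decreases in $\tau$ when $s<s_1$, and it increases when $s>s_1$. By \eqref{eq:L}, the function $(\tau+s_1)^2L(\tau)$ is therefore decreasing on $\tau\ge-1$. This proves (i), including the point $\tau=-1$.

\subsection{Proof of part (ii)}

Let $p\ge1$ and $H=R_\alpha/\hat c$. The identity
\begin{equation}\label{eq:avg}
H(\tau+1)=\frac{\hat c(\tau)H(\tau)+\Delta\hat c(\tau)W_\alpha(\tau)}{\hat c(\tau)+\Delta\hat c(\tau)}
\end{equation}
expresses $H(\tau+1)$ as an average of $H(\tau)$ and $W_\alpha(\tau)$ with positive weights. Suppose that $H(\tau+1)\le H(\tau)$ for some $\tau\ge0$. Then $W_\alpha(\tau)\le H(\tau+1)\le H(\tau)$.

We claim that $W_\alpha(\tau+1)\le W_\alpha(\tau)$. For $k\le2$, this is Case 2. For $k>2$, suppose otherwise. Case 3 then gives $0<W_\alpha(-1)<\dots<W_\alpha(\tau)$. By iterating \eqref{eq:avg}, $H(\tau)$ is an average of $H(-1)=0$ and $W_\alpha(-1),\dots,W_\alpha(\tau-1)$. So $H(\tau)<W_\alpha(\tau)$, a contradiction.

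Thus $W_\alpha(\tau+1)\le H(\tau+1)$, and \eqref{eq:avg} gives $H(\tau+2)\le H(\tau+1)$. Once $G_\alpha=1/H$ stops decreasing, it is therefore nondecreasing. It does stop, because $G_\alpha\ge\hat c\to\infty$. \hfill$\blacksquare$

\end{document}
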